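# Proper Bayes minimax estimators of a normal mean in four dimensions when the covariance matrix is partly unknown

Claude

*Autonomous unpublished manuscript*

*Abstract.* A $p$-variate normal mean is to be estimated under invariant quadratic loss. When the covariance matrix is known, proper Bayes minimax estimators exist only for $p\ge5$. We show that uncertainty about the covariance matrix can lower this dimension to four, and that for certain models two observations suffice. Suppose more generally that the precision matrix ranges over a bounded, relatively closed convex set. Then, for all sufficiently large samples, a proper Bayes minimax estimator exists if and only if either $p\ge5$, or $p=4$ and the set has no greatest element. The nonexistence statements cover all priors. For $p\ge5$, existence holds for every covariance model once the sample size exceeds a bound depending only on $p$.

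**1. Introduction.** Consider $n\ge2$ independent observations from a $p$-variate normal population whose precision (inverse covariance) matrix $P$ lies in a given set $\mathcal P$, which we call the model. In canonical form we observe
$$X\sim N_p(\theta,P^{-1}),\qquad S=\sum_{i=1}^mY_iY_i',\qquad m=n-1,$$
where the $Y_i$ are $N_p(0,P^{-1})$, independent of each other and of $X$. We estimate $\theta$ with loss
$$(\delta-\theta)'P(\delta-\theta).\tag{1.1}$$
The risk of $X$ is $p$, which is the minimax value even when $P$ is known. An estimator is therefore minimax exactly when its risk never exceeds $p$. A proper Bayes minimax estimator is the essentially unique Bayes rule for its prior, and so is admissible.

For known $P$, Strawderman [10] constructed such estimators when $p\ge5$. None exists when $p\le4$; see Strawderman [11] for spherically symmetric priors and Brown [3] for the general theory. For $P=\sigma^{-2}I$ with $\sigma^2$ unknown, Strawderman [12] obtained them when $m(p-4)>2p$. Lin and Tsai [6] gave generalized Bayes minimax estimators for a completely unknown covariance matrix. Maruyama and Strawderman [7] reached admissibility and minimaxity in dimensions three and four for a common unknown variance, but with improper priors. The recent proper Bayes estimators of Bhagwat, Strawderman and George [1] again need $p\ge5$.

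A minimax estimator must be minimax at each fixed $P$, so one might expect five to be a lower bound in every model. It is not. Call $\mathcal P$ a *bounded convex model* if it is nonempty, bounded, convex, and closed relative to the positive definite matrices. Order symmetric matrices by $A\le B$ when $B-A$ is nonnegative definite. Our main result is that, for a bounded convex model and all sufficiently large $n$, a proper Bayes minimax estimator exists if and only if

- $p\ge5$, or
- $p=4$ and $\mathcal P$ has no greatest element.

For example, take $p=4$ and let the conditional variances $1/P_{ii}$ be known. In large samples, a single unknown partial correlation then brings proper Bayes minimax estimators into existence, although there are none when its value is given. To our knowledge these are the first proper Bayes minimax estimators of a normal mean under (1.1) in fewer than five dimensions.

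The priors we use make the direction of $\theta$ a direction of high precision. Under such a prior $S$ carries information about $\theta$. Using this information lowers the risk where $\theta$ and $P$ are aligned, and there is risk to spare where they are not. The saving pays for a prior tail slightly lighter than $|\theta|^{-4}$.

Section 2 gives a criterion for minimaxity. Section 3 exhibits the effect with two observations. Section 4 treats $p\ge5$ for arbitrary models, and Section 5 proves nonexistence. The main result is completed in Section 6, and Section 7 contains remarks.

**2. A class of Bayes estimators.** Write $r=|x|$, $\omega=x/r$ and $\langle x\rangle=(1+r^2)^{1/2}$. For symmetric matrices put $A\cdot B=\operatorname{tr}AB$ and $|A|^2=A\cdot A$. The symbols $\nabla_\omega,\Delta_\omega$ and $\operatorname{av}$ denote the gradient, Laplacian and average on the unit sphere, and $y_\perp$ is the component of $y$ orthogonal to $\omega$. Positive constants $c,C$ may change from line to line. The likelihood from $S$ is
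$$\ell(Q)=(\det Q)^{m/2}e^{-Q\cdot S/2}.$$

Suppose a prior is a mixture whose $j$th component has $P=P_j$ and gives $X$ the subdensity $w_j$. For a continuous index, sums below are integrals. Put
$$M=\sum_jw_j(x)\ell(P_j),\qquad q_j=\frac{w_j\ell(P_j)}M,\qquad \bar P=\sum_jq_jP_j .$$
The Bayes estimator is $X+g$, where
$$g=\bar P^{-1}\nabla_x\log M.\tag{2.1}$$
By Stein's identity [9], its risk at $(\theta,P)$ is $p+E\,D(X,S)$, where $D=g'Pg+2\operatorname{div}g$. The bounds given below justify this identity in each application. With $v_j=\nabla w_j/w_j$ and $H_j=\nabla^2w_j/w_j$, differentiation gives
$$\operatorname{div}g=\operatorname{tr}\Big(\bar P^{-1}\sum_jq_jH_j\Big)-\sum_jq_j\,v_j'\bar P^{-1}P_j\,g .$$
We shall use the following consequence repeatedly.

> (∗) $\langle x\rangle^2D$ is a fixed polynomial in $P$, $\bar P^{-1}$, and the $q$-averages of $\langle x\rangle v_j$, $\langle x\rangle^2H_j$ and $\langle x\rangle v_j\otimes P_j$.

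These formulas make sense for a family $(w_j,P_j)$ whether or not the $w_j$ are marginal densities. Define
$$\mathcal D(x,P)=\langle x\rangle^2E_PD(x,S),\qquad \mathcal R_P[\varphi]=\nabla\varphi'P\nabla\varphi+2\Delta\varphi .$$
If all $P_j=I$, then $D=\mathcal R_P[\log M]$. For $p=4$,
$$\langle x\rangle^2\mathcal R_I[-4\log\langle x\rangle]=-32\langle x\rangle^{-2}.\tag{2.2}$$

**Lemma 1.** *Let $\mathcal P$ be bounded. Let $P_j\in\mathcal P$ and smooth $w_j>0$ satisfy, uniformly in $j$,*
$$P_j\ge cI,\qquad |\nabla^iw_j|\le C\langle x\rangle^{-i}w_j\quad(i=1,2,3).$$
*If $\sum_j\int w_j<\infty$ and $\sup_{x,\,P\in\mathcal P}\mathcal D(x,P)<0$, then a proper Bayes minimax estimator exists.*

*Proof.* Use the proper prior whose $j$th component has $P=P_j$ and $\theta$-density proportional to $w_j(\theta/L)$, with a common constant of proportionality. Its marginal subdensities at $x=Ly$ are proportional to
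$$\tilde w_j(y)=Ew_j(y+L^{-1}P_j^{-1/2}Z),\qquad Z\sim N_p(0,I).$$
We have $w_j(y+z)\le e^{C|z|}w_j(y)$ and $\langle y+z\rangle^{-1}\le(1+|z|)\langle y\rangle^{-1}$. The mean value theorem therefore gives
$$|\nabla^i(\tilde w_j-w_j)|\le CL^{-1}\langle y\rangle^{-i}w_j\qquad(i=0,1,2;\ L\ge1).$$
By (∗), replacing $w_j$ by $\tilde w_j$ changes $\mathcal D$ by $O(1/L)$ uniformly. The quantity $D$ for the actual Bayes rule at $Ly$ is $L^{-2}$ times that for $(\tilde w_j,P_j)$ at $y$. Its expectation over $S$ is thus negative everywhere when $L$ is large. ∎

Flattening a prior by rescaling is also used in [1] and [5]. The next lemma is a uniform version of the familiar Hellinger bound for posterior and tempered posterior probabilities; compare [13]. Let
$$\varrho(P,Q)=|\log(P^{-1/2}QP^{-1/2})|$$
be the invariant Riemannian distance. An *$\varepsilon$-net* is a maximal $\varepsilon$-separated subset of $\mathcal P$ for this distance.

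**Lemma 2.** *Let $\{Q_j\}$ be an $\varepsilon$-net, let $P\in\mathcal P$, and put $\varrho_j=\varrho(Q_j,P)$. Choose $Q_*$ in the net with $\varrho(Q_*,P)\le\varepsilon$. The following hold with constants independent of $P$ and $\mathcal P$.*

(i) *For some $\gamma=\gamma(p)$, $\sum_je^{-\gamma\varrho_j}\le C(\varepsilon)$.*

(ii) *For each $\eta>0$ there are $c_\eta,\varepsilon_\eta>0$ such that, if $\varepsilon\le\varepsilon_\eta$, $0<t\le1$ and $\varrho(Q,P)\ge\eta$, then*
$$E_P\{\ell(Q)/\ell(Q_*)\}^{t/4}\le\exp\{-c_\eta tm\,\varrho(Q,P)\}.$$

(iii) *If $\varepsilon\le\varepsilon_\eta$ and $0\le q_j\le\min\big(1,\,Ce^{A\varrho_j}\{\ell(Q_j)/\ell(Q_*)\}^t\big)$ for fixed $A,C$, then*
$$E_P\sum_{\varrho_j\ge\eta}q_je^{A\varrho_j}\to0\quad\text{uniformly as }tm\to\infty.$$

*Proof.* The positive definite matrices form a homogeneous Riemannian manifold, so the volume of balls grows at most exponentially. Packing balls of radius $\varepsilon/2$ gives (i).

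For (ii), Jensen's inequality reduces the problem to $t=1$. If $e^{z_i}$ are the eigenvalues of $P^{-1}Q$, then
$$E_P\{\ell(Q)/\ell(P)\}^{1/2}=\prod_i\cosh(z_i/2)^{-m/2}\le e^{-cm\varrho(Q,P)},$$
where $c>0$ depends on $\eta$ and $p$. Also $E_P\{\ell(P)/\ell(Q_*)\}^{1/2}\le e^{m\,o(1)}$ as $\varepsilon\to0$. Now apply the Cauchy–Schwarz inequality.

Part (iii) follows from $q_j\le q_j^{1/4}$, (ii) and (i). ∎

**3. Four dimensions with two observations.**

**Theorem 1.** *Let $p=4$ and $m\ge1$. For all sufficiently small $d>0$, depending on $m$, the model*
$$\mathcal P_d=\{I+dA:\ A\ge0,\ \operatorname{tr}A=1\}$$
*admits a proper Bayes minimax estimator.*

*Proof.* Put $\lambda=4+md^2/2$. Let $\vartheta(r)\in[0,1]$ be smooth, zero for $r\le\frac12$ and one for $r\ge1$. Let $\kappa_\tau$ be the heat kernel of the sphere with respect to the uniform distribution. Index the family by a uniformly distributed unit vector $a$:
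$$P_a=I+daa',\qquad w_a(x)=\langle x\rangle^{-\lambda}\{1-\vartheta(r)+\vartheta(r)\kappa_\tau(\omega,a)\}.$$
Since $\lambda>4$, only the condition on $\mathcal D$ in Lemma 1 needs proof.

Apart from a factor free of $x$, $M$ involves $S$ through $e^{-da'Sa/2}$, a smooth function of $a$. As $\tau\to0$, therefore, $\langle x\rangle^2D$ converges uniformly in $x$, $P$ and bounded $S$. It is dominated by $Ce^{Cd|S|}$, which has bounded second moment on $\mathcal P_d$ when $d$ is small. Hence $\mathcal D$ converges uniformly, and we may compute with its limit.

For $r\le1$, (2.2) gives $\mathcal D\le-16+O(d)$.

For $r\ge1$, in the limit,
$$M\propto\langle x\rangle^{-\lambda}e^{-d\omega'S\omega/2},\qquad \bar P=I+d\omega\omega'.$$
With $\lambda_1=\lambda/(1+d)$, this gives
$$g=-\lambda_1x/\langle x\rangle^2-d(S\omega)_\perp/r .$$
Let $P=I+dA$, $\alpha=\omega'A\omega\in[0,1]$ and $s=r^2/\langle x\rangle^2\in[\frac12,1]$. The spherical divergence of $(S\omega)_\perp$ is $\operatorname{tr}S-4\omega'S\omega$, and
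$$E(\operatorname{tr}S-4\omega'S\omega)=md(4\alpha-1)+O(d^2),$$
$$E(S\omega)_\perp'P(S\omega)_\perp=3m+O(d),\qquad E\,\omega'P(S\omega)_\perp=O(d^2).$$
Consequently
$$\mathcal D=\lambda_1^2s(1+d\alpha)+\lambda_1(4s-8)+s^{-1}md^2\{3-2(4\alpha-1)\}+O(d^3).$$
For small $d$ the explicit part increases with $\alpha$. Setting $\alpha=1$, we get
$$\mathcal D\le\lambda_1\{(\lambda+4)s-8\}-3md^2/s+O(d^3)\le\lambda_1(\lambda-4)-3md^2+O(d^3).$$
The right side equals $-md^2+O(d^3)$, and Lemma 1 applies. ∎

**4. Five or more dimensions.** The model in this section is arbitrary. In particular it may allow unequal variances or a completely unknown covariance matrix.

**Theorem 2.** *For $p\ge5$ there is $m_0(p)$ such that, whenever $m\ge m_0(p)$, every nonempty model admits a proper Bayes minimax estimator.*

*Proof.* Take an $\varepsilon$-net and give $P=Q_j$ prior probability proportional to $e^{-\gamma\varrho(Q_j,Q_1)}$. Given $P$, use the prior of [10]:
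$$\theta\mid\lambda\sim N_p\big(0,\lambda^{-1}(1-\lambda)P^{-1}\big),$$
where $\lambda$ has density proportional to $\lambda^{-3/4}$ on $(0,1)$. Given $P=Q_j$, the density of $X$ is proportional to $(\det Q_j)^{1/2}f(Q_j^{1/2}x)$, where
$$f(x)=\int_0^1\lambda^{\alpha-1}e^{-\lambda r^2/2}\,d\lambda,\qquad\alpha=p/2+1/4 .$$
The construction commutes with linear changes of coordinates, so we may take the true $P$ to be $I$.

Let $\mu_i$ be the $i$th moment of $\lambda$ under the normalized integrand. Then $f\asymp\langle x\rangle^{-2\alpha}$ and $\mu_i\asymp\langle x\rangle^{-2i}$. With $z=2e^{-r^2/2}/f$, integration by parts gives
$$r^2\mu_1=2\alpha-z,\qquad r^2\mu_2=2(\alpha+1)\mu_1-z.$$
Hence
$$\mathcal R_I[\log f]=2r^2\mu_2-2p\mu_1-r^2\mu_1^2=(\tfrac92-p)\mu_1-z(2-\mu_1)\le-c\langle x\rangle^{-2}.\tag{4.1}$$

The same moment estimates show that the $q_j$ satisfy the hypothesis of Lemma 2(iii) with $t=1$, uniformly in $x$. On differentiating along the path $Q_j^s$, $0\le s\le1$, they also give
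$$|Q_j-I|+\langle x\rangle|v_j-\nabla f/f|+\langle x\rangle^2|H_j-\nabla^2f/f|\le C\varrho_je^{C\varrho_j}.$$
Moreover $\bar P^{-1}\le\sum_jq_jQ_j^{-1}$ and $\bar P^{-1}-I=\bar P^{-1}(I-\bar P)$. A product of $q$-averages of nonnegative increasing functions of $\varrho_j$ is at most the average of their product. Thus (∗) yields
$$\langle x\rangle^2\,\big|D-\mathcal R_I[\log f]\big|\le C\sum_jq_j\varrho_je^{A\varrho_j},$$
with $A,C$ depending only on $p$.

Choose $\eta$ small, then $\varepsilon\le\min(\varepsilon_\eta,1)$, and then $m$ large. By Lemma 2(iii), the expectation of the right side is less than the constant $c$ in (4.1), uniformly in $x$, the true parameter and the model. So $E_PD(x,S)<0$ for every $x$. ∎

**5. Nonexistence.** From now on $\mathcal P$ is a bounded convex model. The determinant attains its maximum on $\mathcal P$. As in the usual normalization by John's ellipsoid, we choose coordinates in which the maximizer is $I$. Differentiating the determinant along segments from $I$ gives
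$$\operatorname{tr}P\le p,\qquad\text{and hence}\quad P\le pI,\qquad\text{for all }P\in\mathcal P.\tag{5.1}$$
If $\mathcal P$ has a greatest element, that element is $I$.

**Theorem 3.** *A bounded convex model admits no proper Bayes minimax estimator in each of the following cases:*

(a) *$p\le2$;*

(b) *$p\le4$ and $\mathcal P$ has a greatest element;*

(c) *$p=3$ and $m\ge m_1$, where $m_1$ is an absolute constant.*

*Proof.* Suppose the Bayes rule $X+g$ for a proper prior $\pi$ is minimax. Formula (2.1) holds almost everywhere, with $\bar P$ the posterior mean of $P$ and
$$M(x,S)=\int(\det P)^{1/2}e^{-(x-\theta)'P(x-\theta)/2}\,\ell(P)\,d\pi .$$
Because $\mathcal P$ is bounded, $M$ is smooth in $x$, and $M(x,S)\le M(x,0)$, which is bounded and integrable. Restricting $\pi$ to a compact set shows that $\log M\ge-C(1+r^2+\operatorname{tr}S)$. In this proof $S$ has its distribution under $P=I$.

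For $p\le2$, the admissibility of $X$ with known covariance [8] and the strict convexity of the loss force $g=0$. Then $M$ is constant in $x$, which is impossible. This proves (a).

Let $p=3$ or $4$. Let $N_v$ be the $N_p(0,vI)$ density, and put
$$N=\int_1^{R^2}N_v\,dv,\qquad\nu=\nabla N/N,\qquad(a,b)=\int E\,a'b\;N\,dx,\qquad J=\|\nu\|^2,$$
where $\|\cdot\|$ is the norm of this inner product. The function $N$ is the marginal density under a finite mixture measure of normal priors for $\theta$. Integrating the minimax inequality at $P=I$ against that measure, as in [3], gives $\|g\|^2-2(g,\nu)\le0$. That is,
$$\|g-\nu\|\le\sqrt J,\qquad\text{and so}\quad\|g\|\le2\sqrt J.\tag{5.2}$$

We next show that
$$J=2(p-2)\log R+O(1).\tag{5.3}$$
Substituting $y=r^2/(2v)$ expresses $N$ and $|\nabla N|$ as incomplete gamma integrals over $[r^2/(2R^2),\,r^2/2]$. For $1\le r\le R$, the radial density of $|\nabla N|^2/N$ is then
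$$2(p-2)r^{-1}\{1+O(r^{-1}+r/R)\}.$$
The regions $r<1$ and $r>R$ contribute $O(1)$, because $|\nabla N|^2/N\le\int_1^{R^2}r^2v^{-2}N_v\,dv$. This proves (5.3).

Let $Z\sim N_p(0,I)$ be independent of $S$. Differentiating $\log M(\sqrt vZ,S)$ in $v$ gives
$$E\log M(RZ,S)-E\log M(Z,S)=-\tfrac12(\nu,\bar Pg).$$
Since $M(\cdot,0)$ is integrable, $R^pM(RZ,0)$ has bounded mean and tends to zero in probability. The mean of its logarithm therefore tends to $-\infty$, and
$$\tfrac12(\nu,\bar Pg)-p\log R\to+\infty\qquad(R\to\infty).\tag{5.4}$$

In case (b), $\bar P\le I$, so (5.2) gives $\frac12(\nu,\bar Pg)\le J$. As $2(p-2)\le p$, this contradicts (5.3) and (5.4).

In case (c), put $\alpha=(\nu,\bar P\nu)/J$. By (5.1), $|\bar P\nu|^2\le3\nu'\bar P\nu$. Writing $g=\nu+(g-\nu)$, we obtain
$$\tfrac12(\nu,\bar Pg)\le\tfrac12J\big(\alpha+\sqrt{3\alpha}\big).$$
Here $J=2\log R+O(1)$ and $1.1+\sqrt{3.3}<3$. It thus suffices to prove that $\alpha\le1.1$ for large $R$.

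We have $\bar P=-2\nabla_S\log M$. Integration by parts against the Wishart density [4] gives, for $m\ge8$,
$$E\bar P=E(Y\log M),\qquad Y=(m-4)S^{-1}-I,\qquad E|Y|^2=O(1/m).$$
The function $\omega'Y\omega-\frac13\operatorname{tr}Y$ is an eigenfunction of $-\Delta_\omega$ with eigenvalue $6$. Also $\operatorname{tr}\bar P\le3$ and $|\nabla\log M|\le3|g|$. On each sphere, therefore,
$$\operatorname{av}E\,\omega'\bar P\omega\le1+\tfrac16\operatorname{av}E\,\nabla_\omega(\omega'Y\omega)'\nabla_\omega\log M\le1+r\operatorname{av}E\,|Y||g| .$$
The field $\nu$ is radial, and Jensen's inequality gives
$$\int r^2|\nu|^4N\,dx\le\int_1^{R^2}\!\!\int r^6v^{-4}N_v\,dx\,dv=210\log R.$$
By the Cauchy–Schwarz inequality and (5.2), for large $R$,
$$\alpha\le1+J^{-1}(E|Y|^2)^{1/2}\|g\|(210\log R)^{1/2}\le1+21(E|Y|^2)^{1/2}.$$
This is at most $1.1$ once $m$ exceeds an absolute constant. ∎

**6. The main result.** Let $p=4$ and suppose $\mathcal P$ has no greatest element. In the coordinates of Section 5, some $P\in\mathcal P$ then has an eigenvalue greater than one. Define the convex cone
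$$\mathcal C=\{s(P-I):s\ge0,\ P\in\mathcal P\}.$$
Let $V$ be its linear span, $\mathcal C^\circ$ its interior in $V$, and $\bar{\mathcal C}$ its closure. By (5.1), $\operatorname{tr}B\le0$ on $\bar{\mathcal C}$. We shall use
$$\Delta_\omega(\omega'B\omega)=2\operatorname{tr}B-8\omega'B\omega.$$

Our prior will have two parts. The first gives $P$ a mean of about $I+2\xi(\omega)/m$ when $\theta$ has direction $\omega$, and controls the risk for $P$ near $I$. The second controls the risk for all other $P$. We begin by choosing $\xi$.

**Lemma 3.** *There are a smooth $\mathcal C^\circ$-valued function $\xi$ on the sphere and $c_0>0$ such that*
$$8\omega'B\omega+\Delta_\omega(\xi\cdot B)\le c_0\operatorname{tr}B\qquad(B\in\bar{\mathcal C}),\tag{6.1}$$
$$\kappa:=\operatorname{av}\big(32\,\omega'\xi\omega-2|\nabla_\omega\xi|^2\big)>0.\tag{6.2}$$

*Proof.* For $0\le\beta\le\frac12$ and $\bar{\mathcal C}$-valued $\xi\in H^1$, let
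$$J_\beta(\xi)=\operatorname{av}\big(|\nabla_\omega\xi|^2-16\omega'\xi\omega+4\beta\operatorname{tr}\xi\big).$$
Writing $\xi=\mu+\zeta$ with $\mu=\operatorname{av}\xi$, we have
$$J_\beta(\xi)=\operatorname{av}\big(|\nabla_\omega\zeta|^2-16\omega'\zeta\omega\big)+4(1-\beta)|\operatorname{tr}\mu|.$$
By Poincaré's inequality, $J_\beta$ is bounded below, and $|\operatorname{tr}\mu|$ is bounded on $\{J_\beta\le0\}$ uniformly in $\beta$.

Choose $B\in\mathcal C$ with a positive eigenvalue. Take $\xi=sz(\omega)B$, where $z\ge0$ is nonzero and supported in $\{\omega'B\omega>0\}$, and $s>0$ is small. This shows that $\inf J_0<0$. Since
$$J_\beta\le J_0=J_\beta+4\beta|\operatorname{tr}\mu|,$$
we can fix $\beta>0$ and a minimizing sequence $\xi_l=\mu_l+\zeta_l$ for $J_\beta$ with $\limsup J_0(\xi_l)<0$. By the parallelogram law, $\zeta_l$ converges in $H^1$ to some $\zeta$.

Compare $\xi_l$ with $\xi_l+szB$, where now $z\ge0$ is any smooth function and $B\in\bar{\mathcal C}$. Letting $l\to\infty$ and then $s\downarrow0$ gives, in the sense of distributions,
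$$8\omega'B\omega+\Delta_\omega(\zeta\cdot B)\le2\beta\operatorname{tr}B.$$
Apply the positive operator $e^{8\tau}e^{\tau\Delta_\omega}$. The smooth function $\zeta^\tau=e^{8\tau}e^{\tau\Delta_\omega}\zeta$ then satisfies (6.1) with $c_0=2\{1-(1-\beta)e^{8\tau}\}$, which is positive for small $\tau$.

Fix $B_0\in\mathcal C^\circ$ and set
$$\xi=\zeta^\tau+e^{8\tau}\mu_l+sB_0.$$
Adding a constant does not affect (6.1). If $\tau,s>0$ are small and $l$ is large, then $J_0(\xi)<0$, which is (6.2). Finally, $\xi-sB_0$ differs from the $\bar{\mathcal C}$-valued function $e^{8\tau}e^{\tau\Delta_\omega}\xi_l$ by an amount tending uniformly to zero as $l\to\infty$. Hence $\xi$ takes values in $\mathcal C^\circ$ for large $l$. ∎

Next we represent $\xi$ as the mean of a finitely supported distribution with suitable second moments.

**Lemma 4.** *There are finitely many $A_i\in\mathcal C$ and smooth positive functions $a_i(\omega)$, with $\sum a_i=1$ and $\sum a_iA_i=\xi$, having the following property. Put*
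$$\chi(\omega,T)=\log\sum_ia_i(\omega)e^{-A_i\cdot(T-I)}.$$
*For all $P\in\mathcal P$ near $I$, with $\chi$ evaluated at $T=P^{-1}$,*
$$(\nabla_\omega\chi-4\omega)'P(\nabla_\omega\chi-4\omega)-16+2\Delta_\omega\chi\le-\tfrac12|P-I|^2.\tag{6.3}$$

*Proof.* For $B\in V$ put
$$u=\xi\cdot B,\qquad K_\omega(B)=\sum_ia_i(A_i\cdot B)^2,\qquad\Gamma_\omega(B)=|\nabla_\omega u|^2-8\omega'B\nabla_\omega u.$$
If $P=I+B$, then $I-P^{-1}=B-B^2+O(|B|^3)$. The left side of (6.3) therefore equals
$$2\{8\omega'B\omega+\Delta_\omega u\}+\Gamma_\omega(B)+\Delta_\omega\{K_\omega(B)-u^2-2\xi\cdot B^2\}+O(|B|^3).\tag{6.4}$$
Let $\Gamma=\operatorname{av}\Gamma_\omega$. Solving Poisson's equation on the sphere gives a smooth family of quadratic forms $K^0_\omega$ on $V$ with
$$\Gamma_\omega(B)+\Delta_\omega\{K^0_\omega(B)-u^2-2\xi\cdot B^2\}=\Gamma(B).$$

We claim that $K_\omega$ can be made arbitrarily close in $C^2$ to $K^0_\omega$ plus a form independent of $\omega$. Choose a polytope with vertices $A_i\in\mathcal C$ whose interior in $V$ contains the range of $\xi$. Its interior has smooth positive barycentric coordinates $b_i$, for example those of maximum entropy. Choose also finitely many $B_l\in\mathcal C$ such that the forms $(B_l\cdot B)^2$ span all quadratic forms on $V$. There are smooth functions $z_l(\omega)$ such that
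$$\sum_ib_i(\xi)(A_i\cdot B)^2+\sum_lz_l(B_l\cdot B)^2-K^0_\omega(B)$$
does not depend on $\omega$. Adding constants, we may take $z_l>0$.

For large $s$, put mass $z_l/s^2$ at the additional points $sB_l$. Distribute the remaining mass $1-\sum z_l/s^2$ over the vertices according to the barycentric coordinates of
$$\Big(\xi-\sum_lz_lB_l/s\Big)\Big/\Big(1-\sum_lz_l/s^2\Big).$$
The mean is exactly $\xi$, and letting $s\to\infty$ proves the claim.

For a fixed large $s$, (6.1) now bounds (6.4) by
$$2c_0\operatorname{tr}B+\Gamma(B)+\tfrac14|B|^2+O(|B|^3).\tag{6.5}$$
Suppose $B\in\bar{\mathcal C}$ and $\operatorname{tr}B=0$. The left side of (6.1) is nonpositive with average zero, so it vanishes. Hence $u=\omega'B\omega+\text{const}$, and
$$\Gamma(B)=-12\operatorname{av}|(B\omega)_\perp|^2=-2|B|^2.$$
By compactness of $\{B\in\bar{\mathcal C}:|B|=1\}$, there is $c>0$ such that every $B\in\bar{\mathcal C}$ satisfies either $\Gamma(B)\le-|B|^2$ or $\operatorname{tr}B\le-c|B|$. In both cases (6.5) is at most $-\frac12|B|^2$ for small $B$. ∎

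Extend the $a_i$ to smooth positive functions on $\mathbb R^4$ that sum to one and equal $a_i(\omega)$ for $r\ge1$. Define
$$\varphi(x,T)=-4\log\langle x\rangle+\log\sum_ia_i(x)e^{-A_i\cdot(T-I)}.$$
For $P\in\mathcal P$ near $I$, the quantity $\langle x\rangle^2\mathcal R_P[\varphi(\cdot,P^{-1})]$ equals $-32\langle x\rangle^{-2}+O(|P-I|\langle x\rangle^{-2})$, plus the left side of (6.3) when $r\ge1$. Thus, for some $b\in(0,\frac12)$,
$$\langle x\rangle^2\mathcal R_P[\varphi(\cdot,P^{-1})]\le-8\langle x\rangle^{-2}-\tfrac12|P-I|^2\qquad(P\in\mathcal P,\ |P-I|\le b).\tag{6.6}$$

Let $h$ be a smooth function, to be chosen, that depends only on $\omega$ for $r\ge1$. Put
$$U(x)=e^{h(x)/m}\langle x\rangle^{-\kappa/(8m)}.$$
The *first family* is
$$P_i=I+2A_i/m,\qquad w_i=U\langle x\rangle^{-4}a_i(x)\,e^{\operatorname{tr}A_i}(\det P_i)^{-m/2}.$$
For large $m$ all $P_i$ lie in $\mathcal P$. The $w_i$ are integrable because $\kappa>0$. With $T=S/m$, this family has $M=\ell(I)\,U\,e^{\varphi(x,T)}$.

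**Lemma 5.** *For a suitable $h$, after decreasing $b$ if necessary, the first family satisfies*
$$\mathcal D(x,P)\le-\kappa/(4m)$$
*for all large $m$, all $x$, and all $P\in\mathcal P$ with $|P-I|\le b$.*

*Proof.* Since $\bar P=I+(2/m)\sum q_iA_i$, we have uniformly
$$\langle x\rangle^2D=F_0(x,T,P)+m^{-1}F_1(x,T,P)+O(m^{-2}),\qquad F_0=\langle x\rangle^2\mathcal R_P[\varphi(\cdot,T)].$$
Both $F_0$ and $F_1$ are polynomials in $P$ and the weights $q_i$, with bounded functions of $x$ as coefficients. Their derivatives of each order in $T$ and $P$ are therefore uniformly bounded. Taylor expansion about $ET=P^{-1}$ gives
$$\mathcal D(x,P)=F_0(x,P^{-1},P)+m^{-1}G(x,P)+O(m^{-3/2}).\tag{6.7}$$
Here $G$ is Lipschitz in $P$ uniformly in $x$, and $G(x,I)=G_\infty(\omega)+O(\langle x\rangle^{-2})$.

To compute $G_\infty$, take $P=I$ and let $r\to\infty$. Then $F_0$ becomes $|\nabla_\omega\chi|^2+2\Delta_\omega\chi$. As $\operatorname{Var}(A\cdot T)=2|A|^2/m$, its second-order Taylor term contributes $2|\nabla_\omega\xi|^2$ plus a spherical Laplacian.

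For $F_1$, note that at $T=I$ we have $\bar P=I+2\xi/m$, and so
$$rg=-4\omega+y/m+O(m^{-2}),\qquad y=8\xi\omega-\tfrac\kappa8\omega+\nabla_\omega h .$$
For a field of the form $g=z(\omega)/r$ in $\mathbb R^4$,
$$r^2(|g|^2+2\operatorname{div}g)=|z|^2+4z'\omega+2\operatorname{div}_\omega z_\perp.$$
Hence $F_1$ contributes $-4y'\omega+2\operatorname{div}_\omega y_\perp$. Altogether,
$$G_\infty=2|\nabla_\omega\xi|^2-32\,\omega'\xi\omega+\tfrac\kappa2+2\Delta_\omega h+G_0,$$
where $G_0$ is smooth, has average zero, and does not involve $h$. By (6.2), $\operatorname{av}G_\infty=-\kappa/2$. We may therefore choose $h$ so that $G_\infty\equiv-\kappa/2$.

Now (6.6) and (6.7) give
$$\mathcal D\le(-8+C/m)\langle x\rangle^{-2}+m^{-1}(-\kappa/2+C|P-I|)+O(m^{-3/2}),$$
and the lemma follows. ∎

We turn to precision matrices far from $I$. For $Q\in\mathcal P$, put $A=(I+Q)^{-1}$ and $\psi(x,Q)=-2\log(1+x'Ax)$. Direct calculation gives
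$$\mathcal R_Q[\psi]=\frac{16x'Ax}{(1+x'Ax)^2}-\frac{8\operatorname{tr}A}{1+x'Ax}\le-\frac{8(\operatorname{tr}A-2)}{1+x'Ax}.$$
Apply the identity
$$\frac1{1+q}-\frac12=\frac{1-q}4+\frac{(1-q)^2}{4(1+q)}$$
to the eigenvalues of $Q$. With (5.1), it yields $\operatorname{tr}A-2\ge|Q-I|^2/20$.

Let $\vartheta(Q)\in[0,1]$ be Lipschitz, zero for $|Q-I|\le b/2$ and one for $|Q-I|\ge b$. Define
$$\log W(x,Q)=\{1-\vartheta(Q)\}\varphi(x,Q^{-1})+\vartheta(Q)\psi(x,Q).$$
The functional $\mathcal R_Q$ is convex, so these calculations and (6.6) give
$$\langle x\rangle^2\mathcal R_Q[\log W(\cdot,Q)]\le-\tfrac25|Q-I|^2\qquad(Q\in\mathcal P).\tag{6.8}$$
Uniformly in $Q$, $W\asymp\langle x\rangle^{-4}$ and $W$ satisfies the derivative bounds of Lemma 1. Also $\langle x\rangle\nabla W/W$ and $\langle x\rangle^2\nabla^2W/W$ are Lipschitz in $Q$, uniformly in $x$.

Choose $\eta_0>0$ so that $\varrho(Q,P)\ge\eta_0$ whenever $|Q-I|\le b/4$ and $|P-I|\ge b/2$. With the constants of Lemma 2, set
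$$c_1=c_{\eta_0}\eta_0,\qquad b_1=\min(c_1/8,\ b/2),\qquad k=\sqrt m,\qquad t=k/m.$$
Let $\eta>0$ be a small constant, and let $\{Q_j\}$ be an $\varepsilon$-net with $\varepsilon\le\min(\varepsilon_\eta,\varepsilon_{\eta_0})$. The *second family* is
$$P_j=I+t(Q_j-I)\in\mathcal P,\qquad w_j=e^{-c_1k}\,U\,W(x,Q_j)(\det Q_j)^{k/2}(\det P_j)^{-m/2}.$$
By (5.1), $\det Q\le\min(1,Ce^{-\varrho(Q,I)})$ on $\mathcal P$. Lemma 2(i) then gives $\sum_j(\det Q_j)^\gamma<\infty$. So $\sum_j\int w_j<\infty$ for large $m$.

For the two families together,
$$M=\ell(I)\,U\Big\{e^{\varphi(x,T)}+e^{-c_1k}\sum_jW(x,Q_j)\Lambda(Q_j)\Big\},$$
where
$$\Lambda(Q)=\{\ell(Q)/\ell(I)\}^t=\exp\big\{\tfrac k2[\log\det Q-(Q-I)\cdot T]\big\}.$$

**Lemma 6.** *If $\eta$ is small enough, then for all large $m$ the combined family satisfies $\sup_{x,\,P\in\mathcal P}\mathcal D(x,P)<0$.*

*Proof.* Every precision matrix in the combined family is $I+O(t)$. By (∗), $\langle x\rangle^2D$ is bounded uniformly in $x,S,P$ and large $m$.

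*Case 1: $|P^{-1}-I|\le b_1$.* Then $|P-I|\le b$. Outside an event of probability $O(m^{-2})$, we have $|T-I|\le2b_1$. Note that $|Q_j-I|\le4$ and $\log\det Q_j-\operatorname{tr}(Q_j-I)\le0$. When $|T-I|\le2b_1$ and $k\ge2\gamma$, it follows that
$$\sum_j\Lambda(Q_j)\le e^{4b_1k}\sum_je^{\gamma[\log\det Q_j-\operatorname{tr}(Q_j-I)]}\le Ce^{c_1k/2}.$$
Also $e^{\varphi(x,T)}\ge c\langle x\rangle^{-4}$ for these $T$. The second family therefore has total posterior weight $O(e^{-c_1k/2})$. By (∗) and Lemma 5,
$$\mathcal D\le-\kappa/(4m)+O(m^{-2}).$$

*Case 2: $|P^{-1}-I|>b_1$.* Then $|P-I|>b_1/2$, and the right side of (6.8) at $Q=P$ is at most $-b_1^2/10$. Replacing all the precision matrices in (∗) by $I$, with the weights unchanged, costs $O(t)$. Deleting the factor $U$ costs $O(1/m)$. It remains to compare the posterior averages of $\langle x\rangle v$ and $\langle x\rangle^2H$ with their values for $W(\cdot,P)$.

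Members of the second family with $\varrho(Q_j,P)<\eta$ have values within $C\eta$ of these. Since $q_j\le C\Lambda(Q_j)/\Lambda(Q_*)$, Lemma 2(iii) shows that the remaining members have expected total weight $o(1)$.

If $|P-I|\le b/2$, treat the first family as the single component $e^{\varphi(x,T)}$. In this range $W(x,P)=e^{\varphi(x,P^{-1})}$. The discrepancy is thus at most $C|T-P^{-1}|$, whose expectation is $O(m^{-1/2})$.

If $|P-I|>b/2$, put $Q_i'=I+2A_i/k$. For large $m$ we have $|Q_i'-I|\le b/4$ and $e^{-A_i\cdot(T-I)}\le C\Lambda(Q_i')$. Each weight in the first family therefore satisfies
$$q_i\le Ce^{c_1k}\Lambda(Q_i')/\Lambda(Q_*).$$
Lemma 2(ii) gives $Eq_i\le Eq_i^{1/4}\le Ce^{-3c_1k/4}$.

Throughout Case 2, then,
$$\mathcal D\le-b_1^2/10+C\eta+o(1)$$
uniformly in $x$ and $P$, with $C$ independent of $\eta$. Choose $\eta$ small, then $\varepsilon$, and then $m$ large. ∎

By Lemma 6, Lemma 1 applies to the combined family. Together with Theorems 2 and 3, this proves the classification.

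**Theorem 4.** *Let $\mathcal P$ be a bounded convex model. There is $n_0$, depending on $\mathcal P$, such that for every $n\ge n_0$ a proper Bayes minimax estimator under the loss (1.1) exists if and only if*

(a) *$p\ge5$, or*

(b) *$p=4$ and $\mathcal P$ has no greatest element.*

*Such an estimator is admissible.*

**7. Remarks.** Suppose $\mathcal P$ is the set of positive definite matrices in an affine space, and is bounded. Its point of largest determinant lies in its relative interior, so $\mathcal P$ has a greatest element only when it is a single point. In four dimensions and large samples, such a model admits a proper Bayes minimax estimator *exactly when the covariance matrix is not completely known*. This covers Gaussian graphical models with known conditional variances and at least one edge. It also covers conditional autoregressions $P=I-\rho W$, with $W\ne0$ symmetric and zero on the diagonal, and $\rho$ free over its whole range.

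The criterion depends on the shape of the uncertainty and not on its size. For $p=4$ and $0<d<1$, the Frobenius ball of radius $d$ about $I$ admits a proper Bayes minimax estimator in large samples. The operator norm ball of the same radius has the greatest element $(1+d)I$, and admits none for any sample size.

The four-dimensional constructions establish existence. They flatten the prior by a large factor $L$, and we make no claim that their risk reduction is large. We have not computed $n_0$. Theorem 1 shows that large samples are not always needed, but we do not know whether $n=2$ suffices for every model in Theorem 4(b). Finally, boundedness is used in Theorem 3. Our results do not decide dimensions three and four for unbounded models, such as that of [12] or a completely unknown covariance matrix. Minimax estimators for another such model, with unequal unknown variances, are given in [2].
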